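# On the depth of a model of visual cortex: a critical fan-in for the loss of selectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study how far the layer-by-layer error bound of Caponnetto, Poggio and Smale can be improved. For $K$ layers, each with degradation at most $\delta$, their bound has order $K^2\delta$. We consider the worst case over all stimuli and operators allowed by their hypotheses, with nonnegative input correlations, in the limit where the input layer contributes no error. If the number of children of a patch is unrestricted, the worst error has order $\min(1,K\delta)^2$. If it is at most $m$, there is a sharp transition, as $\delta\to0$, at $m_c\approx0.4513\sqrt{\log(1/\delta)}$. For $m$ a fixed factor below $m_c$, the worst error has order $\min(1,K\delta)\min(K,m)\,\delta$. For $m$ a fixed factor above $m_c$, we construct stimuli and hierarchies of depth $\delta^{-1-o(1)}$ on which every rule based on the top features is almost as bad as a coin toss.

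## 1 Introduction

Many algorithms learn invariant features by asking that they change slowly along a sequence of images [6] [16] [8]. Caponnetto, Poggio and Smale [3], building on the analysis of Maurer [8], applied this principle to a hierarchical model of the ventral stream. A patch of their model collects the features of its children, applies a linear contraction, and then applies a Gaussian kernel of sharpness $\lambda$. If the contraction retains a fraction $a$ of the variance, the layer has *degradation* $\delta=1-a+e^{-2\lambda}$.

Their main estimate says that each layer adds at most $\sqrt\delta$ to the square root of an error bound. Hence $K$ layers contribute $K^2\delta$. Summing the intermediate inequality (18) of [3] before taking square roots reduces this to $K\delta$. It is natural to ask whether the degradations really accumulate, and at what rate.

In this paper we show that the answer depends on the *fan-in*, the number of children of a patch, which does not appear in the bounds of [3]. The mechanism is the following. Suppose that one of $m$ children has dissimilarity $s$ from a frequent feature. A contraction which preserves variance must keep the direction of that feature, but it may discard the rare remainder. The dissimilarity at the parent is then about

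$$1-\exp(-\lambda s^2/m^2).$$

The iterates of this map, started at $s=1$, tend to zero exactly when $\lambda<\beta_*m^2$, where

$$\beta_*=\min_{0<s<1}\frac{-\log(1-s)}{s^2}=2.4554\ldots\tag{1}$$

In that case a completely wrong patch can be forgotten within a few layers, and repeating the operation can merge most images. We prove that this heuristic gives the correct threshold for the worst case as $\delta\to0$, under the hypotheses of Section 2. We also determine the order of the worst error at every depth, both below the threshold and for unrestricted fan-in.

Additive bounds for the reconstruction error of stacked feature maps appear in [15], and information loss in hierarchical slow feature analysis is discussed in [5]. Universality and stability of multilayer kernels are studied in [14] [1]. Transitions to collapse are known for random networks [12] and deep Gaussian processes [4]. For the latter, a sharp bandwidth threshold is proved in [7], and the role of the in-degree is studied in [11]. Those transitions concern random layers, whereas our operators may be adapted to the stimulus. Our examples are generated on trees, in the manner of [10] [2], and Gaussian features are used in [13] to identify different productions of one symbol. The constant (1) is familiar from cores of random hypergraphs [9].

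Section 2 recalls the model. Section 3 gives the upper bounds, Section 4 constructs the examples, and Section 5 combines them. The proofs are in the Appendix.

## 2 The hierarchy and its worst-case error

We follow Sections 2 and 4 of [3]. Images form a compact subset of $L^2(R,\{-1,1\})$, where $R\subset\mathbb R^2$. The layers $V(0),\dots,V(K)$, with $K\ge1$, are finite families of disks in $R$, whose radius increases with the layer. The children $\mathrm{Ch}(w)$ of $w\in V(j)$ are the disks of $V(j-1)$ contained in $w$. Subtrees rooted in the same layer are translates of one another. The fan-in is at most $m$ if $1\le|\mathrm{Ch}(w)|\le m$ for every $w$ above layer $0$.

Each patch $v$ has a feature map $\phi_v$ into the unit sphere of a Hilbert space, with kernel $k_v(f,g)=\langle\phi_v(f),\phi_v(g)\rangle$. For $v\in V(0)$, $k_v(f,g)$ is the mean of $fg$ over $v$. For $w\in V(j)$ with $j\ge1$, let $X_w=(\phi_v)_{v\in\mathrm{Ch}(w)}$, with the inner product averaged over the children, and set

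$$k_w(f,g)=\exp\left(-\lambda_j\|\Pi_w(X_w(f)-X_w(g))\|^2\right).$$

Here $\lambda_j>0$, and $\Pi_w$ is symmetric and positive semi-definite.

The stimulus is a stationary process $(F_\tau)_{\tau\in\mathbb Z}$. We write $F,F'$ for independent copies of $F_0$, and $\mathbb P(A)$ for $\mathbb P[F\in A]$. Each layer has a positive integer time scale $\tau_j$, which is a multiple of $\tau_{j-1}$. Each patch has a countable partition of the images into *categories*.

**Hypothesis 2.1**

1. *The feature processes of patches in the same layer are identically distributed up to isometry.*
2. *If $A,B$ lie in one category of a patch in $V(j)$ and $\mathbb P(A)>0$, then $\mathbb P[F_{\tau_j}\in B\mid F_0\in A]\ge\mathbb P(B)$.*
3. *$k_v\ge0$ for $v\in V(0)$.*

The first two items are Hypotheses 4.1 and 4.2 of [3]. The third is used without being stated in the proofs of Propositions 4.1 and 4.2 there. Above layer $0$, nonnegativity is automatic.

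For $w\in V(j)$, with the denominators assumed positive, put

$$a_w=\frac{\mathbb E\|\Pi_w(X_w(F)-X_w(F'))\|^2}{\mathbb E\|X_w(F)-X_w(F')\|^2},\qquad b_w=\frac{\mathbb E\|\Pi_w(X_w(F_0)-X_w(F_{\tau_j}))\|^2}{\mathbb E\|X_w(F_0)-X_w(F_{\tau_j})\|^2}.$$

**Definition 2.1** *A hierarchy together with a stimulus is* admissible *if Hypothesis 2.1 holds and, for all $j\ge1$ and $w\in V(j)$,*

$$\|\Pi_w\|\le1,\qquad 2\lambda_jb_w\le(\tau_{j-1}/\tau_j)^2.\tag{2}$$

*Its degradations are $\delta_j=\max_{w\in V(j)}(1-a_w+e^{-2\lambda_j})$, and $\Delta=\sum_{j=1}^K\delta_j$.*

Conditions (2) are the constraints (8) and (9) of [3].

Given a threshold $\sigma$, two images are declared similar at $w$ when $\|\phi_w(f)-\phi_w(g)\|^2<\sigma$. Let $\mathrm{Err}_w(\sigma)$ be the probability that this decision about $F,F'$ disagrees with the categories. For $v\in V(j)$ put

$$\kappa_j=\mathbb E\,k_v(F,F'),\qquad D_j=\mathbb E\|\phi_v(F_0)-\phi_v(F_{\tau_j})\|^2.$$

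The results of [3] give, for $w\in V(K)$ and a suitable $\sigma$,

$$\mathrm{Err}_w(\sigma)\le\Big(\sqrt{\kappa_0}+\sqrt{D_0}+\sum_j\sqrt{\delta_j}\Big)^2-\epsilon_w,\tag{3}$$

where $\epsilon_w$ is the probability that $F,F'$ share a category. To isolate the effect of the layers, we let the input terms vanish.

**Definition 2.2** *For integers $K,m\ge1$ and $0<\delta<1$, let*

$$\mathcal E(K,m,\delta)=\lim_{\eta\downarrow0}\ \sup\ \inf_{\sigma\in[0,2]}\mathrm{Err}_w(\sigma).$$

*The supremum is over $w\in V(K)$ and admissible systems of depth $K$ and fan-in at most $m$, with all $\delta_j\le\delta$ and $\kappa_0+D_0\le\eta$.*

## 3 Error analysis across many layers

Both results of this section use the fixed threshold $\sigma_0=2(1-e^{-1/16})$. The first holds for any fan-in. Up to constants and the term $-\epsilon_w$, it replaces each $\sqrt{\delta_j}$ in (3) by $\delta_j$.

**Proposition 3.1** *In every admissible system, for $w\in V(K)$,*

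$$\mathrm{Err}_w(\sigma_0)\le44\kappa_0+9D_0+77\Delta^2.$$

The second result says that the accumulation stops if the tuning is sharp relative to the fan-in.

**Proposition 3.2** *For every $\gamma>0$ there are $c_\gamma,C_\gamma>0$ with the following property. Suppose that an admissible system has fan-in at most $m$, that $m\kappa_0+m^2\delta\le c_\gamma$, and that for all $j\ge1$*

$$\delta_j\le\delta,\qquad\lambda_j\ge(1+\gamma)\beta_*m^2.$$

*Then for $w\in V(K)$,*

$$\mathrm{Err}_w(\sigma_0)\le68\kappa_0+9D_0+C_\gamma\,m\delta\min(1,K\delta).$$

The proof follows a set of images from the top of the hierarchy to the bottom. Suppose that the set has small diameter at the top and probability much larger than $m\delta$. We show that at least half of it was already concentrated at the input. Images are discarded only once, at the top, which is why the depth does not enter this step.

## 4 Stimuli generated by grammars

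Fix fan-ins $n_1,\dots,n_K$. Start with one root disk, and place $n_j$ smaller disjoint equal disks in every disk of layer $j$, always in the same arrangement.

**Definition 4.1** *A* grammar *consists of:*

- *finite sets of symbols $\Sigma_1,\dots,\Sigma_K$, with $\Sigma_0=\emptyset$;*
- *a distribution on $\Sigma_K\cup\{*\}$ for the root;*
- *for each $x\in\Sigma_j$, a permutation-invariant distribution on words in $(\Sigma_{j-1}\cup\{*\})^{n_j}$.*

Fix an integer $N\ge2$. To generate an image, draw a fair bit $Z$ and, independently, the letter of the root. Every patch with a symbol draws a word and gives its letters to its children. A patch of layer $t$ which receives $*$ is called a *source*. It draws a uniform index $i\in\{1,\dots,N\}$, and it and all its descendants receive the *label* $(t,Z,i)$.

The *state* of a patch is its symbol or its label. The possible labels in layer $j$ form the set $\mathcal L_j=\{(t,z,i):j\le t\le K\}$. We write $\pi_j(x)$ for the probability that a given patch of layer $j$ has symbol $x$, and we discard symbols with $\pi_j(x)=0$.

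Every disk of layer $0$ has a label $\alpha$. We paint it with a $\pm1$ pattern $\psi_0(\alpha)$, using orthogonal patterns for distinct labels (for instance, rows of a Hadamard matrix laid on equal sectors). Elsewhere the image equals $1$. Thus every input patch displays the bit $Z$.

We now define the operators, with one sharpness $\lambda\ge1$ in all layers. The feature of a patch in layer $j$ will be a function $\psi_j$ of its state, with the following symmetry.

**(S)** The product $\langle\psi_j(\alpha),\psi_j(\alpha')\rangle$ has one value $\omega_j$ for all distinct $\alpha,\alpha'\in\mathcal L_j$. For each $x\in\Sigma_j$, the product $\langle\psi_j(x),\psi_j(\alpha)\rangle$ does not depend on $\alpha\in\mathcal L_j$.

This holds for $j=0$ with $\omega_0=0$. Assume it for $j-1$. Choose a subspace $U_j$ of the span of $\psi_{j-1}(\Sigma_{j-1})$, and let

$$W_j=\operatorname{span}\{\psi_{j-1}(\alpha)-\psi_{j-1}(\alpha'):\alpha,\alpha'\in\mathcal L_j\}.$$

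By (S), $W_j\perp U_j$. Let $P_j$ and $Q_j$ be the orthogonal projections onto $U_j$ and $U_j\oplus W_j$. For $w\in V(j)$ define the orthogonal projection

$$\Pi_w(h_1,\dots,h_{n_j})=(Q_j\bar h,\dots,Q_j\bar h),\qquad\bar h=\frac1{n_j}\sum_ih_i.\tag{4}$$

This is average pooling followed by a projection. By (S), $P_j\psi_{j-1}(\alpha)$ is the same for all $\alpha\in\mathcal L_{j-1}$, and we denote it by $P_j\psi_{j-1}(*)$.

**Definition 4.2** *The subspace $U_j$ is* compatible *if, for every $x\in\Sigma_j$, the vector*

$$u_j(x)=\frac1{n_j}\sum_iP_j\psi_{j-1}(y_i)$$

*is the same for all words $(y_i)$ that $x$ can produce. Its* cost *is $\sum_{x\in\Sigma_j}\pi_j(x)(1-\|u_j(x)\|^2)$.*

**Proposition 4.1** *If $U_1,\dots,U_j$ are compatible, then the features of layer $j$ depend only on the state and satisfy (S), with $\omega_j\le2e^{-2\lambda}$. For symbols $x,x'$,*

$$\langle\psi_j(x),\psi_j(x')\rangle=\exp(-\lambda\|u_j(x)-u_j(x')\|^2).$$

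The next result supplies the dynamics and the categories.

**Proposition 4.2** *Suppose that the root receives $*$ with probability at least $\xi>0$. Suppose also that, for every $N$, compatible subspaces of cost at most $\Lambda$ can be chosen in all layers. If all $n_j\le m$ and $2(\Lambda+4e^{-2\lambda})/\xi\le\delta<1$, then*

$$\mathcal E(K,m,\delta)\ge\frac12\sum_{x\in\Sigma_K}\pi_K(x)^2.$$

*In the systems constructed, this lower bound holds for every decision rule based on the two top features. The stimulus is a function of a finite reversible ergodic Markov chain, and the second constraint in (2) is an equality in every layer.*

The equality means that $\lambda$ has exactly the value recommended in Equation (12) of [3].

We apply Proposition 4.2 twice. In the first grammar, a symbol being expanded always has one wrong child. Its words then pool to a single point, at a cost inversely proportional to the fan-in.

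**Proposition 4.3** *For all $K,m\ge1$ and $0<\delta<1$,*

$$\mathcal E(K,m,\delta)\ge\tfrac1{512}\min(1,K\delta)\min(1,K\delta,m\delta).$$

This grammar reaches constant error only when $m$ has order $1/\delta$. The second grammar makes wrong children rare and removes their effect gradually, through the recursion of the Introduction. It needs a far smaller fan-in. Put

$$m_c(\delta)=\sqrt{\frac{\log(1/\delta)}{2\beta_*}}.$$

**Proposition 4.4** *Let $0<\gamma<1/2$, and let $\delta$ be sufficiently small in terms of $\gamma$. If $m\ge(1+\gamma)m_c(\delta)$ and $K\ge\delta^{-1-\gamma}$, then*

$$\mathcal E(K,m,\delta)\ge\tfrac12-\gamma.$$

## 5 The critical fan-in

We can now state the main result. The symbol $\asymp$ denotes equality up to positive constant factors.

**Proposition 5.1**

1. *For $m\ge K$ and $0<\delta<1$, with absolute constants,*
$$\mathcal E(K,m,\delta)\asymp\min(1,K\delta)^2.$$

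*For the next two statements, let $0<\gamma<1/2$ and let $\delta$ be sufficiently small in terms of $\gamma$.*

2. *If $m\le(1-\gamma)m_c(\delta)$, then for every $K$, with constants depending only on $\gamma$,*
$$\mathcal E(K,m,\delta)\asymp\min(1,K\delta)\min(K,m)\,\delta.$$

3. *If $m\ge(1+\gamma)m_c(\delta)$ and $K\ge\delta^{-1-\gamma}$, then $\mathcal E(K,m,\delta)\ge\frac12-\gamma$.*

Below the critical fan-in, the worst error passes through three regimes. It grows as $K^2\delta^2$ up to depth $m$, then as $Km\delta^2$ up to depth $1/\delta$, and then it stays at order $m\delta$. Above the critical fan-in, it comes close to chance level at depth $\delta^{-1-o(1)}$. By Proposition 3.1, no fan-in allows this at depth $o(1/\delta)$. In the examples of Proposition 4.4, the ratio of $\lambda$ to the squared fan-in tends to $\beta_*/(1+\gamma)$, so the constant $\beta_*$ in Proposition 3.2 cannot be lowered.

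These statements concern all operators covered by the bound (3). We do not claim that the operators in our examples minimize the degradation, as those of Definition 5.1 in [3] do. We also leave open the window $m=(1+o(1))m_c$, and the exact order of the error at intermediate depths when $m_c<m<K$.

## A Proofs

We begin with estimates shared by the two upper bounds. The first follows [8] [3]. From $1-e^{-z}\le z$, the triangle inequality in $L^2$, stationarity and (2),

$$D_j\le2\lambda_jb_w(\tau_j/\tau_{j-1})^2D_{j-1}\le D_{j-1}.$$

Let $w\in V(K)$. By Hypothesis 2.1, on pairs in the same category the law of $(F,F')$ is dominated by that of $(F_0,F_{\tau_K})$. Markov's inequality and $1/\sigma_0<9$ therefore give

$$\mathrm{Err}_w(\sigma_0)\le\mathbb P[k_w(F,F')>e^{-1/16}]+9D_0.\tag{5}$$

Put $s_v=1-k_v\in[0,1]$, so that $\sqrt{s_v}$ is a pseudometric. For $w\in V(j)$ with $j\ge1$, the function $\varrho_w=\sqrt{-\log k_w}$ is also a pseudometric. Define

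$$S_w=(I-\Pi_w^2)^{1/2},\qquad\mu_w=\mathbb EX_w(F),\qquad\ell_w(f)=\|S_w(X_w(f)-\mu_w)\|^2.$$

Then $\|\mu_w\|^2=\kappa_{j-1}$ and $\mathbb E\ell_w(F)=(1-a_w)(1-\kappa_{j-1})\le1-a_w$. Write $\mathrm{Av}$ for the average over $v\in\mathrm{Ch}(w)$. Splitting $\frac12\|X_w(f)-X_w(g)\|^2$ by means of $I=\Pi_w^2+S_w^2$, we obtain

$$\mathrm{Av}\,s_v(f,g)\le\frac{\varrho_w(f,g)^2}{2\lambda_j}+\ell_w(f)+\ell_w(g).\tag{6}$$

For $z\in[0,2]$, convexity gives $e^{-\lambda z}\le1-z/2+e^{-2\lambda}$. Taking $z=\varrho_w^2/\lambda_j$ and using (6),

$$k_w(f,g)\le\mathrm{Av}\,k_v(f,g)+\ell_w(f)+\ell_w(g)+e^{-2\lambda_j}.$$

Iterating down the hierarchy yields

$$k_w(f,g)\le\bar k_w(f,g)+G_w(f)+G_w(g),\qquad G_w\ge0,\quad\mathbb EG_w(F)\le\Delta.\tag{7}$$

Here $\bar k_w\ge0$ is a convex combination of the kernels of the layer-$0$ descendants of $w$, so $\mathbb E\bar k_w(F,F')=\kappa_0$.

**Lemma A.1** *Let $r,c,p>0$ and $t=e^{-r^2}$. Suppose that every set $A$ with $\varrho_w$-diameter at most $4r$ and $\mathbb P(A)\ge p$ satisfies*

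$$\mathbb E\big[\bar k_w(F,F')\mathbf 1\{F,F'\in A\}\big]\ge c\,\mathbb P(A)^2.\tag{8}$$

*Then*

$$\mathbb P[k_w(F,F')>t]\le\frac{8\kappa_0}c+\min\Big(p,\frac{3\kappa_0+6\Delta p}t\Big).$$

PROOF OF LEMMA A.1: Let $B(f)$ be the open $\varrho_w$-ball of radius $r$ about $f$. The event to be estimated is $F'\in B(F)$. Call $f$ *heavy* if $\mathbb P(B(f))\ge p$.

We use the Vitali covering procedure. Among the heavy images not yet removed, choose $f_i$ so that $p_i=\mathbb P(B(f_i))$ is at least half the supremum of these probabilities. Remove the set $A_i$ of remaining heavy images at distance less than $2r$ from $f_i$. The balls $B(f_i)$ are disjoint and have probability at least $p$, so the procedure stops. Hence

$$\mathbb P[F\text{ heavy},\,F'\in B(F)]\le2\sum_ip_i\mathbb P(A_i)\le2\sum_ip_i^2+2\sum_{i:\,\mathbb P(A_i)\ge p}\mathbb P(A_i)^2\le\frac{4\kappa_0}c.$$

The last step applies (8) to each of the two disjoint families. The same bound holds with $F$ and $F'$ exchanged.

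The remaining pairs, in which neither image is heavy, contribute at most $p$. Alternatively, by (7), each of them has $\bar k_w(F,F')>t/3$, $G_w(F)>t/3$ or $G_w(F')>t/3$. By Markov's inequality the first case contributes at most $3\kappa_0/t$, and each of the others at most $(3\Delta/t)p$. ∎

PROOF OF PROPOSITION 3.1: Take $r=1/4$ and $p=12\Delta$. If $A$ has diameter at most $1$, then $k_w\ge e^{-1}$ on $A\times A$. If also $\mathbb P(A)\ge p$, then by (7) the left side of (8) is at least

$$e^{-1}\mathbb P(A)^2-2\Delta\mathbb P(A)\ge\mathbb P(A)^2/5.$$

Lemma A.1 bounds the probability in (5) by

$$40\kappa_0+e^{1/16}(3\kappa_0+72\Delta^2)\le44\kappa_0+77\Delta^2.\qquad∎$$

PROOF OF PROPOSITION 3.2: Let $h(s)=-\log(1-s)$, and let $s_*=0.715\ldots$ attain the minimum in (1). Choose $\nu\in(0,1/8]$, depending only on $\gamma$, such that $s_+=(\sqrt{s_*}+\sqrt{3\nu})^2\le3/4$ and

$$(1+\sqrt\nu)\sqrt{\frac{h(s_+)}{(1+\gamma)\beta_*}}\le(1-3\sqrt\nu)s_*.\tag{9}$$

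This is possible because, as $\nu\to0$, the two sides tend to $s_*/\sqrt{1+\gamma}$ and $s_*$.

Put $r^2=\log(2m/\nu)$ and $p=24m\delta/\nu$. We have $m\le\sqrt{\lambda_j}$ and $\lambda_j\ge\frac12\log(1/c_\gamma)$. So, for $c_\gamma$ small enough,

$$16mr^2\le\nu\lambda_j,\qquad12m\le\lambda_j,\qquad64\kappa_0+p\le\frac\nu{2m}.\tag{10}$$

Say that a set $A$ is *anchored* at a patch $v$ if some $f\in A$ satisfies

$$\sup_{g\in A}s_v(f,g)\le s_*,\qquad\mathbb E[s_v(f,F)\mid F\in A]\le\nu.$$

*Claim. Let $w\in V(j)$ with $j\ge1$ and $\kappa_{j-1}\le\nu/m$. If $\mathbb P(A)\ge p/2$ and $A$ is anchored at $w$, then $A$ is anchored at every $v\in\mathrm{Ch}(w)$.*

Let $f$ be the anchor at $w$. Since $\mathbb E[\ell_w(F)\mid F\in A]\le\nu/(12m)$, two applications of Markov's inequality give $f'\in A$ with

$$s_w(f,f')\le3\nu,\qquad\ell_w(f')\le\nu/(4m).$$

By the triangle inequality, $s_w(f',g)\le s_+$ for all $g\in A$, and $\mathbb E[s_w(f',F)\mid F\in A]\le8\nu$. We show that $f'$ is an anchor at $v$.

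For the mean, we use $s_v\le m\,\mathrm{Av}\,s_v$ and $\varrho_w^2=h(s_w)\le2s_w$, which holds when $s_w\le3/4$. From (6) and (10),

$$\mathbb E[s_v(f',F)\mid F\in A]\le m\Big(\frac{8\nu}{\lambda_j}+\frac\nu{4m}+\frac\nu{12m}\Big)\le\nu.$$

For the supremum, suppose that $s_v(f',g)>s_*$ for some $g\in A$. Put $x=X_w(f')$, $y=X_w(g)$ and $s=1-\langle x,y\rangle$. Then $s>s_*/m>1/(2m)$ and $\|x-y\|=\sqrt{2s}$. We have

$$\begin{aligned}
s&=\langle x-y,\mu_w\rangle+\langle S_w(x-y),S_w(x-\mu_w)\rangle+\langle\Pi_w(x-y),\Pi_w(x-\mu_w)\rangle\\
&\le\tfrac32\sqrt{2s\nu/m}+(1+\sqrt\nu)\sqrt{h(s_+)/\lambda_j}\\
&\le3\sqrt\nu\,s+(1-3\sqrt\nu)s_*/m,
\end{aligned}$$

where the last line uses $1/m<2s$ and (9). Thus $s\le s_*/m$, a contradiction. No bound on $\ell_w(g)$ was needed, so no image has to be removed from $A$. The claim is proved.

We now show by induction that $\kappa_j\le\nu/m$ for all $j$. The case $j=0$ follows from (10). Assume the bound below layer $j$. Let $w\in V(j)$, and let $A$ have $\varrho_w$-diameter at most $4r$ and $\mathbb P(A)\ge p$. By Markov's inequality, the set

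$$A'=\{f\in A:\ell_w(f)\le\nu/(12m)\}$$

has probability at least $\mathbb P(A)-p/2\ge\mathbb P(A)/2$. By (6) and (10), every child $v$ of $w$ satisfies

$$s_v\le8mr^2/\lambda_j+\nu/6\le\nu\quad\text{on }A'\times A'.$$

So $A'$ is anchored at every child of $w$ and, by the claim, at every descendant $v$ in layer $0$. There the triangle inequality gives

$$\mathbb E[s_v(F,F')\mid F,F'\in A']\le4\nu\le1/2.$$

Hence (8) holds for $A$ with $c=1/8$. Lemma A.1, with $t=\nu/(2m)$, gives

$$\kappa_j\le t+64\kappa_0+p\le\nu/m,$$

which completes the induction.

Finally, $r\ge1/4$, so at the top layer the hypothesis of Lemma A.1 also holds with radius $1/4$. The probability in (5) is then at most

$$64\kappa_0+\min(p,\,4\kappa_0+7K\delta p)\le68\kappa_0+7p\min(1,K\delta).$$

We take $C_\gamma=168/\nu$. ∎

PROOF OF PROPOSITION 4.1: We argue by induction. By (S), $W_j$ is orthogonal to the layer-$(j-1)$ features of all symbols and of all labels in $\mathcal L_{j-1}\setminus\mathcal L_j$. The children of a patch with symbol $x$ have only such states. Hence its pooled vector $Q_j\bar h$ is $u_j(x)$.

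Let $\bar\psi$ be the mean of $\psi_{j-1}(\alpha)$ over $\alpha\in\mathcal L_j$. By (S), $\bar\psi\perp W_j$. A patch with label $\alpha$ therefore has pooled vector

$$P_j\bar\psi+(\psi_{j-1}(\alpha)-\bar\psi).\tag{11}$$

The second summands lie in $W_j$, have equal norms, and have mutual squared distances $2(1-\omega_{j-1})$. Applying the Gaussian kernel to the pooled vectors gives (S) and the stated formula, with

$$\omega_j=e^{-2\lambda(1-\omega_{j-1})}\le e^{-2\lambda}\exp(4\lambda e^{-2\lambda})\le2e^{-2\lambda},$$

since $\lambda\ge1$. ∎

PROOF OF PROPOSITION 4.2: We first arrange that sources occur in every layer. Move a small probability $\varepsilon$ at the root from $*$ to $K$ new symbols. The $t$-th of these is copied to all children down to layer $t$, where it produces only $*$'s. Each new symbol has one word per layer, so compatibility persists. The inner products between the old states are unchanged. Every label of $\mathcal L_j$ now occurs at every patch of layer $j$. The space of images is the finite set generated by this grammar.

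*Degradation.* Let $w\in V(j)$. If $w$ has symbol $x$, then $\|(I-\Pi_w)X_w\|^2=1-\|u_j(x)\|^2$. If $w$ has a label, then by (11) every component of $(I-\Pi_w)X_w$ is $(I-P_j)\bar\psi$, whatever the label. The squared norm of this vector is at most $\omega_{j-1}+1/N$.

Conditioning on the root being a source shows that the variance of $X_w$ is at least

$$(\xi-\varepsilon)(1-\omega_{j-1})(1-1/N)\ge\xi/2$$

for large $N$ and small $\varepsilon$. Consequently, for such $N$ and $\varepsilon$,

$$\delta_j\le\frac2\xi\Big(\Lambda+\varepsilon+2e^{-2\lambda}+\frac1N\Big)+e^{-2\lambda}\le\delta.$$

The input kernels take values in $\{0,1\}$, and $\kappa_0\le1/N$. Fix $N$ and $\varepsilon$.

*Dynamics.* Define the category of an image at the root to be the pair formed by its top feature and $Z$. Both are functions of the image. At the other patches, let the categories be singletons.

The configuration of states evolves by independent Poisson clocks with rates $r_1,\dots,r_{K+2}$:

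- clock $j\le K$ redraws the indices of all sources in layer $j-1$;
- clock $K+1$ redraws the configuration conditionally on its root category;
- clock $K+2$ redraws the whole configuration, including $Z$.

Each move resamples from a conditional law, so the chain is reversible with respect to the law of the grammar. It is irreducible when $r_{K+2}>0$. We observe the stationary chain at integer times. Its law is invariant under automorphisms of the tree, which gives item 1 of Hypothesis 2.1.

*Choice of rates.* Put $\tau_j=2^j$ for $j<K$; the multiple $\tau_K\ge2\tau_{K-1}$ is chosen below. Write $b_j$ for $b_w$ when $w\in V(j)$. We want

$$b_j=t_j:=\frac{(\tau_{j-1}/\tau_j)^2}{2\lambda}\le\frac18.$$

We use four facts about $w\in V(j)$.

(a) The ratio $b_j$ does not depend on $r_1,\dots,r_{j-1}$. Indeed, $Z$ and the states in layers $j-1$ and above form a Markov chain which these clocks do not affect.

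(b) Only clocks with index greater than $j$ change $\Pi_wX_w$. For $j=K$, only clock $K+2$ does, because the top feature determines $\Pi_wX_w$.

(c) Only clocks $j$, $K+1$ and $K+2$ change $(I-\Pi_w)X_w$. This holds because that vector is the same for all labels of $w$.

(d) Condition on the event that clock $j$ rings in $[0,\tau_j]$ while clocks $K+1$ and $K+2$ do not. Then the mean of $\|X_w(F_0)-X_w(F_{\tau_j})\|^2$ is at least a positive constant, independent of the rates and times. The same holds with clock $K$ in place of clock $j$. Indeed, with positive probability, the clock changes the label of a child of $w$.

All squared increments are at most $2$. Choose $R_1>0$ arbitrarily small. By (b) and (d), we can successively choose $0<R_{j+1}\le R_j/2$, for $j<K$, such that

$$r_j=R_j\ \text{ and }\ \sum_{i>j}r_i\le2R_{j+1}\quad\Longrightarrow\quad b_j<t_j.\tag{12}$$

Set $r_K=R_K$. By (c) and (d), there is $0<\rho\le R_K/2$ such that, for all $j<K$,

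$$r_j=0\ \text{ and }\ r_{K+1},r_{K+2}\le\rho\quad\Longrightarrow\quad b_j>1/2.\tag{13}$$

Set $r_{K+1}=\rho$ and $r_{K+2}=\theta/\tau_K$, with $\theta\in[0,1/4]$. Take $\tau_K$ so large that $e^{-\rho\tau_K}\le1/4$, which also gives $r_{K+2}\le\rho$. At $\theta=0$ we have $b_K=0$ by (b). At $\theta=1/4$, for the root $w$,

$$b_K\ge\tfrac12(1-e^{-1/4})\,\mathbb E\|\Pi_w(X_w(F)-X_w(F'))\|^2.$$

The right side is positive and independent of $\tau_K$, so it exceeds $t_K$ when $\tau_K$ is large. By continuity, some $\theta>0$ gives $b_K=t_K$.

Now take $j=K-1,\dots,1$ in turn. The rates already chosen sum to at most $2R_{j+1}$. By (12), (13) and continuity, some $r_j\in(0,R_j)$ gives $b_j=t_j$. By (a), later choices preserve this equality. The total rate is at most $2R_1$, so $D_0\le4R_1$. Thus $\kappa_0+D_0$ can be made arbitrarily small.

*Categories.* With probability at least $\frac34e^{-1/4}>\frac12$, clock $K+1$ rings in $[0,\tau_K]$ and clock $K+2$ does not. On this event, given an initial configuration in the root category $C$, the final image has law $\mathbb P(\cdot\mid C)$, since clocks $1,\dots,K$ preserve that conditional law. As $C$ fixes $Z$, we have $\mathbb P(C)\le1/2$. For $A,B\subseteq C$ it follows that

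$$\mathbb P[F_{\tau_K}\in B\mid F_0\in A]\ge\frac{\mathbb P(B)}{2\mathbb P(C)}\ge\mathbb P(B).$$

For a singleton category $\{f\}$, let $T_\tau$ be the semigroup of the chain, and let $\chi$ be the indicator of the configurations with image $f$. Reversibility gives

$$\langle\chi,T_\tau\chi\rangle=\|T_{\tau/2}\chi\|^2\ge(\mathbb E\chi)^2.$$

This proves item 2 of Hypothesis 2.1 at all patches, so the system is admissible.

*Error.* With probability $\pi_K(x)^2$, two independent configurations both have root symbol $x$. Their top features are then both $\psi_K(x)$. They share a category exactly when their bits agree, which has conditional probability $1/2$. Every rule based on the top features therefore errs with conditional probability $1/2$. Summing over $x$ completes the proof. ∎

PROOF OF PROPOSITION 4.3: Put

$$n=\min(K,m,\lfloor1/\delta\rfloor),\qquad M=\lfloor\min(K,1/\delta)/n\rfloor\ge1,\qquad p=n\delta/8.$$

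The root has each of the symbols $x_1,\dots,x_M$ with probability $p$, and otherwise receives $*$. We may take $\xi=7/8$.

For $1\le l\le M$ and $1\le i\le n$, layer $j=(l-1)n+i$ has fan-in $i$. In this layer, $x_l$ produces $i-1$ copies of itself and one $*$, in uniformly random order. In layers above $ln$, the symbol $x_l$ is copied to all children. Layers above $Mn$ have fan-in $1$. Thus $\pi_j(x_l)=pi/n$ for $j=(l-1)n+i$, and $x_l$ does not occur below layer $(l-1)n+1$.

Let $U_j$ be the full span of $\psi_{j-1}(\Sigma_{j-1})$. It is compatible, since the words of a symbol are permutations of each other. Copied symbols have no cost. For $j=(l-1)n+i$ we have $\|u_j(x_l)\|\ge1-1/i$. This is trivial for $i=1$, and otherwise follows by taking the inner product with $\psi_{j-1}(x_l)$. The cost of the layer is therefore at most

$$\frac{pi}n\cdot\frac2i=\frac\delta4.$$

For large $\lambda$, Proposition 4.2 applies and gives

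$$\mathcal E(K,m,\delta)\ge\frac{Mp^2}2\ge\frac{\min(1,K\delta)\,n\delta}{256}.$$

Finally, $n\delta\ge\frac12\min(1,K\delta,m\delta)$. ∎

PROOF OF PROPOSITION 4.4: Put

$$n=\lceil(1+\gamma)m_c(\delta)\rceil\le m,\qquad\lambda=\frac{1+\gamma}2\log\frac1\delta,\qquad\beta=\frac{\beta_*}{1+\gamma},\qquad\zeta=\frac{\gamma\delta}8.$$

Then $\lambda/n^2\le\beta$. By (1), the function $g(s)=1-e^{-\beta s^2}$ satisfies $g(s)<s$ on $(0,1]$. Define

$$z_0=1,\qquad z_{i+1}=\max\big\{\zeta,\ g\big(z_i+2\sqrt{\zeta z_i}\big)\big\},$$

and let $T$ be the first index with $z_T=\zeta$.

We first show that $T=O_\gamma(\log\log(1/\delta))$. By compactness there is $\vartheta<1$, depending only on $\gamma$, such that $g(z+2\sqrt\zeta)\le\vartheta z$ on $[1/(18\beta),1]$ for all small $\zeta$. So $z_i$ falls below $1/(18\beta)$ within $O_\gamma(1)$ steps. From then on, $z_i\ge\zeta$ and $g(3z)\le9\beta z^2$ show that either $z_{i+1}=\zeta$ or $9\beta z_{i+1}\le(9\beta z_i)^2$. Since $9\beta z_i\le1/2$, the bound on $T$ follows.

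*The grammar.* All fan-ins equal $n$. The symbols are $x,y_1,\dots,y_T$, and $y_0$ stands for $*$. The root has symbol $x$ with probability $1-\gamma$, and otherwise receives $*$. Let $q=\zeta/T$. In layers $j\ge2$ the words, taken in uniformly random order, are

$$x\to\begin{cases}(x,x,\dots,x)&\text{with probability }1-q,\\(y_T,x,\dots,x)&\text{with probability }q,\end{cases}\qquad y_{i+1}\to(y_i,x,\dots,x).$$

In layer $1$, every symbol produces only $*$'s.

Take $U_1=\{0\}$. For $j\ge2$, let $U_j$ be spanned by the unit vector $u$ in the direction of $\psi_{j-1}(x)+\psi_{j-1}(y_T)$. Since $u\perp\psi_{j-1}(x)-\psi_{j-1}(y_T)$, this subspace is compatible.

*Decay of dissimilarities.* Put $s_i^{(j)}=1-\langle\psi_j(x),\psi_j(y_i)\rangle$, where $\psi_j(y_0)$ is the feature of any label. We claim that $s_i^{(j)}\le z_i$ whenever $j\ge1$ and $y_i$ occurs in layer $j$.

This is clear for $i=0$. It holds for $j=1$, where all symbols have the same feature. Assume it in layer $j-1$. Since $u$ bisects the angle between $\psi_{j-1}(x)$ and $\psi_{j-1}(y_T)$,

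$$\|u-\psi_{j-1}(x)\|\le\|\psi_{j-1}(y_T)-\psi_{j-1}(x)\|\le\sqrt{2\zeta}.$$

Therefore

$$\|u_j(x)-u_j(y_{i+1})\|=\frac{|\langle u,\psi_{j-1}(x)-\psi_{j-1}(y_i)\rangle|}n\le\frac{z_i+2\sqrt{\zeta z_i}}n.$$

Proposition 4.1 now gives $s_{i+1}^{(j)}\le g(z_i+2\sqrt{\zeta z_i})\le z_{i+1}$, as claimed.

*Cost.* For $j\ge2$ we have

$$1-\|u_j(x)\|^2=s_T^{(j-1)}/2\le\zeta,\qquad\sum_{i=1}^T\pi_j(y_i)\le Tq=\zeta.$$

So the cost of these layers is at most $2\zeta$.

The cost of layer $1$ is the probability that a patch in it has a symbol. Along a fixed downward path, starting from any symbol, a source is reached within $T+1$ steps with probability at least $qn^{-T-1}$. The cost is thus at most

$$\exp\Big(-qn^{-T-1}\Big\lfloor\frac{K-1}{T+1}\Big\rfloor\Big).$$

Here $\log n^{T+1}=O_\gamma((\log\log(1/\delta))^2)$, so $qn^{-T-1}/(T+1)=\delta^{1+o(1)}$. For $K\ge\delta^{-1-\gamma}$ and small $\delta$, this cost is also at most $2\zeta$.

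We apply Proposition 4.2 with $\xi=\gamma$ and $\Lambda=2\zeta$. Its condition holds for small $\delta$, because

$$\frac2\gamma\big(2\zeta+4e^{-2\lambda}\big)=\frac\delta2+\frac{8\delta^{1+\gamma}}\gamma\le\delta.$$

Hence $\mathcal E(K,m,\delta)\ge(1-\gamma)^2/2\ge1/2-\gamma$. ∎

PROOF OF PROPOSITION 5.1: The lower bounds in statements 1 and 2 follow from Proposition 4.3, since $m\delta\le1$ in statement 2 when $\delta$ is small. Statement 3 is Proposition 4.4. Proposition 3.1, together with $\mathcal E\le1$, gives the upper bound in statement 1, and in statement 2 when $K\le m$.

It remains to treat statement 2 when $K>m$. The inequality $\delta_j\le\delta$ implies

$$\lambda_j\ge\tfrac12\log(1/\delta)=\beta_*m_c(\delta)^2\ge(1+\gamma)\beta_*m^2.$$

Moreover $m^2\delta\le\delta\log(1/\delta)\le c_\gamma/2$ for small $\delta$. Proposition 3.2 therefore applies as soon as $\eta\le c_\gamma/(2m)$ in Definition 2.2. Letting $\eta\to0$ gives

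$$\mathcal E(K,m,\delta)\le C_\gamma\,m\delta\min(1,K\delta).\qquad∎$$
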